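# ALMOST SURE CLASSIFICATION OF DEPENDENCE STRUCTURES

Claude

*Autonomous unpublished manuscript*

**Abstract.** An i.i.d. sample is drawn from a distribution on $\mathbb R^d$ whose coordinates are measured on unknown scales. We consider hypotheses about its rank law, which is the copula when the marginals are continuous. Two such hypotheses can be told apart with almost surely finitely many errors if and only if they lie in disjoint $F_\sigma$ sets of rank laws. No assumption is made on densities or on the form of the rules, and ranks always suffice. Ranks also preserve pointwise rates. If an estimate of a functional of the rank law has a given rate, or a given limit law, under every continuous increasing change of scales, then so does a randomized rank estimate that uses an arbitrarily slowly growing number of extra observations. Finally, an $L_1$-closed class of copula densities that is invariant under measure-preserving relabeling of each coordinate is discernible from the other copula densities if and only if it is stable under independent garbling of the coordinates.

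**Keywords and phrases.** Discernibility, copula, ranks, Hunt–Stein theorem, Baire category, Ramsey's theorem, data processing.

**Mathematics Subject Classifications:** Primary 62G10; secondary 62G05, 62H05.

**Table of Contents**

§1. Introduction
§2. Classes defined by rank laws
§3. Rates of convergence via ranks
§4. Discernibility via data processing
§5. Proof of Theorem 2
§6. Non-discernible classes
§7. References

## §1. Introduction

Let $X_1,X_2,\ldots$ be i.i.d. with an unknown distribution $P$ on $\mathbb R^d$. Following Dembo and Peres (1994), call two disjoint classes of distributions **discernible** if there are Borel rules $T_n(X_1,\ldots,X_n)\in\{0,1\}$ that, under every $P$ in either class, almost surely name the wrong class only finitely often.

Devroye and Lugosi (2002) set out to find which classes of densities are discernible from their complements. They gave sufficient conditions for each answer and settled many univariate examples. In several dimensions, many common assumptions concern dependence: conditional independence, a graphical model, a family of copulas. They do not refer to the scale on which each coordinate is measured. We determine exactly which assumptions of this kind are discernible.

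For a distribution function $F$, put $F^\circ(x)=(F(x-)+F(x))/2$. If $X\sim P$ has marginal distribution functions $F_1,\ldots,F_d$, the **rank law** of $P$ is the law of
$$U=\big(F_1^\circ(X^{(1)}),\ldots,F_d^\circ(X^{(d)})\big).$$
For continuous marginals this is the copula. Atoms are allowed, so ordinal data are covered too. The **ranks** of a sample are the signs of all differences between two observations in the same coordinate.

We prove three theorems.

1. Two hypotheses about the rank law are discernible if and only if they lie in disjoint $F_\sigma$ sets for weak convergence of rank laws. A rule based on ranks then exists. The condition is already necessary when the scales are known up to a small analytic distortion.
2. A pointwise rate of convergence or limit law for a functional of the rank law, attained under all continuous increasing changes of scale, is also attained by a randomized rank estimate. The price is $p_n$ extra observations, where $p_n\to\infty$ as slowly as we please.
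3. For an $L_1$-closed class of copula densities that is invariant under relabeling each coordinate, discernibility from the other copula densities is equivalent to the data processing property.

Dembo and Peres proved that $F_\sigma$ separation in the weak topology is always sufficient. They proved necessity when every distribution has a density in some $L_p$, $p>1$, and observed that necessity fails in general. Later characterizations use finer topologies and compactness assumptions, in the line of Le Cam and Schwartz (1960) and Ermakov (2017), or restrict the rules. Genin and Kelly (2017) require decision regions with null boundaries, and Boeken, Skapinakis, Genin and Mooij (2026) require open ones. Theorem 1 shows that unknown scales make all such restrictions unnecessary. For conditional independence, impossibility with unrestricted rules was proved by Sutherland (2026), after Shah and Peters (2020). Theorem 3 places that example in a general criterion.

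The usual argument that invariant procedures lose nothing is the Hunt–Stein theorem (Lehmann and Romano, 2005, Chapter 8). It concerns minimax risk and amenable locally compact groups, and the group of increasing maps is not locally compact. At a fixed sample size, Ramsey's theorem can take its place, an idea we borrow from Moran, Snir and Manber (1985). But the scales it produces depend on $n$, so it gives no information on pointwise convergence. Efficiency of rank procedures is known in regular semiparametric models; see Hallin and Werker (2003), Hoff, Niu and Wellner (2014), and Segers, van den Akker and Werker (2014). Theorem 2 needs no regularity of the model, the functional or the estimate.

Classes that depend on the scales, such as the log-concave densities, are outside the scope of this paper. Sections 2, 3 and 4 present the three theorems. The proof of Theorem 2 is in Section 5, and Section 6 collects negative examples.

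## §2. Classes defined by rank laws

Let $\mathcal M$ be the set of rank laws, $\mathcal C\subset\mathcal M$ the copulas, and $\mathcal D\subset\mathcal C$ the copulas with a density. We metrize weak convergence by the Kantorovich distance $\rho$ for the maximum norm. Two sets of rank laws are called discernible if the corresponding classes of distributions are.

Let $\Gamma$ be the group of maps $\phi=(\phi_1,\ldots,\phi_d)$, acting coordinatewise, in which each $\phi_j$ is an increasing homeomorphism of $[0,1]$. With the uniform topology, $\Gamma$ is Polish. The image $\phi\mu$ of $\mu\in\mathcal M$ has rank law $\mu$.

**THEOREM 1.** *Let $\mathcal F,\mathcal G\subset\mathcal M$ be disjoint, and let $\epsilon>0$. The following are equivalent.*

*A. Some rule, possibly randomized, has error probability tending to zero under every $\phi\mu$ with $\mu\in\mathcal F\cup\mathcal G$, and with $\phi\in\Gamma$ real analytic and $|\phi_j'-1|\le\epsilon$ for all $j$.*

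*B. $\mathcal F$ and $\mathcal G$ are contained in disjoint $F_\sigma$ subsets of $\mathcal M$.*

*C. $\mathcal F$ and $\mathcal G$ are discernible by a rule that uses only the ranks.*

**REMARK 1.** If $\mathcal F\cup\mathcal G=\mathcal D$, all distributions in A have densities. The theorem thus answers the question of Devroye and Lugosi for every class of densities that is defined through the copula.

We need two lemmas. For $x<y$ we have $F^\circ(x)<F^\circ(y)$ unless $[x,y]$ is a null set. Hence the transformed observations $U_i=(U_{i1},\ldots,U_{id})$ almost surely have the same ranks as the $X_i$. They lie in $(0,1)^d$ almost surely. It follows that a law on $[0,1]^d$ is a rank law exactly when, for independent $W,W'$ drawn from any one of its marginals,
$$2W-1=\mathbf E\{\operatorname{sgn}(W-W')\mid W\}.\tag{1}$$

Let $\hat\mu_n$ be the rank law of the empirical measure. It is a function of the ranks. Let $D_n$ be the event that the empirical distribution function of $U_1,\ldots,U_n$ is uniformly within $n^{-1/3}$ of that of their law $\mu$. By the inequality of Vapnik and Chervonenkis (1971), $\sum_n\sup_\mu\mathbf P\{D_n^c\}<\infty$.

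**LEMMA 1.**

*(i) For $W,W'$ as in (1) and $t>0$, $\mathbf P\{0<|W-W'|\le t\}\le4t$.*

*(ii) $\mathcal M$ is compact. If $\mu_l\to\mu$ in $\mathcal M$, samples of size $n$ can be coupled so that they converge almost surely and their ranks agree with probability tending to one.*

*(iii) There is a sequence $\epsilon_n\to0$, depending only on $d$, such that $\rho(\hat\mu_n,\mu)\le\epsilon_n$ almost surely on $D_n$.*

**PROOF.** (i) Let $F$ be the distribution function of $W$. By (1), the set $\{u:F^\circ(u)=u\}$ has probability one. For $u<v$ in this set, $\mathbf P\{u<W\le v\}\le2(v-u)$. So $\mathbf P\{u<W\le u+t\}\le2t$ for almost every $u$, and (i) follows by symmetry.

(ii) Let $\mu_l\in\mathcal M$ converge weakly to a law $\mu$. Couple each observation separately by Skorokhod's theorem. In a given coordinate, a strict inequality between two limit observations holds eventually along the sequence. Also, by (i),
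$$\limsup_l\mathbf P\{W=W',\ W_l\ne W_l'\}\le4t\quad\text{for every }t>0.$$
Thus the ranks agree with probability tending to one. Then (1) passes to the limit, so $\mu\in\mathcal M$.

(iii) On $D_n$, replacing the $U_i$ by their empirical mid-ranks moves each point by at most $n^{-1/3}$. Comparison on a grid of $g^d$ boxes shows that the empirical measure of the $U_i$ is within $1/g+(2g)^dn^{-1/3}$ of $\mu$. Let $g$ grow slowly. □

We now smooth an arbitrary statistic by a random change of scales. Let $\xi_{jm}$ be independent and uniform on $[-1,1]$. Set $a=\min(\epsilon,1/2)/3$ and
$$\Phi_j(u)=u+a\sum_{m\ge1}e^{-m}\xi_{jm}\sin(\pi mu).$$
Since $\pi\sum me^{-m}<3$, every realization of $\Phi$ is one of the maps in A.

Let $T_n$ be a statistic, possibly randomized, with values in any measurable space. Define the randomized statistic
$$\widetilde T_n(x_1,\ldots,x_n)=T_n(\Phi(x_1),\ldots,\Phi(x_n)).$$
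Write $Q_n(\mu,\phi)$ for the law of $\widetilde T_n$ when the data come from $\phi\mu$.

**LEMMA 2.** *On each set of arrays $x\in(0,1)^{n\times d}$ with given ranks, the law of $\widetilde T_n(x)$ is continuous in total variation. Moreover, $Q_n$ is continuous in total variation on $\mathcal M\times\Gamma$.*

**PROOF.** Let $y_1<\cdots<y_r$ be the distinct entries in column $j$. The matrix $(\sin\pi my_i)_{i,m\le r}$ is invertible, because $\sin m\theta/\sin\theta$ is a polynomial of degree $m-1$ in $\cos\theta$. Given $\xi_{jm}$ for $m>r$, the vector $(\Phi_j(y_i))_{i\le r}$ is therefore uniform on a nondegenerate parallelepiped. Its vertices depend continuously on $y$, so this conditional law is continuous in total variation. By dominated convergence, so is the unconditional law. The columns are independent, and applying $T_n$ does not increase total variation. This proves the first claim.

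If $(\mu_l,\phi_l)\to(\mu,\phi)$, use the coupling of Lemma 1(ii). The transformed samples converge almost surely, and have the same ranks as their limit with probability tending to one. The second claim follows from the first by bounded convergence. □

**PROOF OF THEOREM 1.** Clearly C implies A.

Assume A, with $T_n=1$ standing for $\mathcal F$. Put $g_n(\mu)=Q_n(\mu,\mathrm{id})\{1\}$. This function is continuous by Lemma 2. Conditioning on $\Phi$ and using bounded convergence, we get $g_n\to1$ on $\mathcal F$ and $g_n\to0$ on $\mathcal G$. Hence B holds with the sets
$$\bigcup_N\bigcap_{n\ge N}\{g_n\ge2/3\}\quad\text{and}\quad\bigcup_N\bigcap_{n\ge N}\{g_n\le1/3\}.$$

Assume B. The rule is a variant of that of Dembo and Peres. List closed sets $A_1,A_2,\ldots$ that cover $\mathcal F\cup\mathcal G$, none meeting both classes. Find the first $i\le n$ with $\rho(\hat\mu_n,A_i)\le\epsilon_n$. Answer $\mathcal F$ if there is one and $A_i$ meets $\mathcal F$, and answer $\mathcal G$ otherwise. Almost surely $D_n$ holds for all large $n$. The selected index is then eventually the first $i$ with $\mu\in A_i$. □

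**REMARK 2.** The same argument treats estimation. A functional $\Psi:\mathcal X\to[0,1]$, $\mathcal X\subset\mathcal M$, has a weakly consistent estimate under the distributions in A if and only if it is a pointwise limit on $\mathcal X$ of continuous functions $g_m$ on $\mathcal M$. For necessity, truncate $T_n$ to $[0,1]$ and take the mean of $Q_n(\mu,\mathrm{id})$. For sufficiency, use $g_{m(n)}(\hat\mu_n)$, where $m(n)\to\infty$ so slowly that the modulus of continuity of $g_{m(n)}$ at $\epsilon_n$ tends to zero. This rank estimate is strongly consistent.

**EXAMPLE 1: CLOSED CLASSES.** Independence, exchangeability and positive quadrant dependence define closed sets of copulas. They are discernible from their complements, as are finite Boolean combinations of closed classes. □

**EXAMPLE 2: KNOWN MARGINALS.** Some uncertainty about the scales is needed in A. For $0\le\theta\le1/2$, let $\mu_\theta$ be the law of $(W,W+\theta\bmod1)$, with $W$ uniform. If the marginals are known, one observation reveals $\theta$, and so solves Cover's (1973) problem of deciding whether $\theta$ is rational. Under the distortions in A the problem has no solution, because $\theta\mapsto\mu_\theta$ is a homeomorphism onto its image and the irrationals are not an $F_\sigma$ set. □

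## §3. Rates of convergence via ranks

Theorem 1 leaves open the possibility that ranks need far more data than other statistics. The next result excludes this when the scales are arbitrary.

**THEOREM 2.** *Let $\mathcal X\subset\mathcal M$, and let $\Psi$ be any map from $\mathcal X$ into a separable Banach space. Let $r_n\to\infty$, and let $p_n\to\infty$ be positive integers. Let $T_n$ be an estimate based on $n$ observations, and put $Z_n=r_n(T_n-\Psi(\mu))$.*

*(i) Suppose that $Z_n$ is bounded in probability under $\phi\mu$ for every $\mu\in\mathcal X$ and every $\phi\in\Gamma$. Then there is a randomized estimate $R_n$, using only the ranks of $n+p_n$ observations, such that $Z_n'=r_n(R_n-\Psi(\mu))$ is bounded in probability whenever the rank law $\mu$ is in $\mathcal X$.*

*(ii) Suppose that $Z_n$ converges in law under every such $\phi\mu$, with limit $L(\mu,\phi)$. Then $R_n$ can be chosen so that, for every $\mu\in\mathcal X$, $Z_n'$ converges to a law in the closed convex hull of $\{L(\mu,\phi):\phi\in\Gamma\}$. In particular, if the limit does not depend on $\phi$, then $Z_n'$ has the same limit.*

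We prove this in Section 5.

**REMARK 3.** If $r_{n+1}/r_n\to1$, no extra observations are needed. Choose $p_n$ with increments zero or one, growing so slowly that $\max_{0\le i\le p_n+1}|r_{n+i}/r_n-1|\to0$. With $N$ observations, use $R_n$ for the largest $n$ such that $n+p_n\le N$.

**EXAMPLE 3: COPULA MODELS.** Take $\mathcal X\subset\mathcal D$ and let $\Psi(\mu)\in L_1$ be the copula density. Every individual $L_1$ rate that is attainable on $\mathcal X$ for all continuous marginals is attainable from ranks. Similarly, if an estimate of a copula parameter is asymptotically normal for all continuous marginals, with a covariance that depends only on the copula, then a rank estimate has the same limit. Equivalently, impossibility results of this form need only be proved for rank estimates. □

**EXAMPLE 4: SMOOTH SCALES CAN IMPROVE THE RATE.** Unlike Theorem 1, Theorem 2 fails if $\phi$ is required to be smooth. For $1/3\le\theta\le2/3$, let $h(u)=u/\theta$ if $u<\theta$, and $h(u)=(u-\theta)/(1-\theta)$ otherwise. Let $\mu_\theta$ be the law of $(W,W)$ or $(W,h(W))$, chosen by a fair coin, with $W$ uniform.

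Suppose that $\phi_1,\phi_2$ are $C^2$ with positive derivatives. For observations with $X^{(1)}\le n^{-3/4}$, the ratio $X^{(2)}/X^{(1)}$ equals $c$ or $c/\theta$ up to $O(n^{-3/4})$, where $c=\phi_2'(0)/\phi_1'(0)$. Both cases occur with probability tending to one. The smallest ratio divided by the largest is thus $\theta+O_P(n^{-3/4})$.

No rank estimate has this rate for all $\theta$. The digits $I_{\{h^l(W)<\theta\}}$, $l\ge0$, are independent Bernoulli$(\theta)$ variables. The map $h$ shifts them, and the first differing digit orders two points. Two independent sequences share their first $l$ digits with probability at most $(5/9)^l$. So, with probability tending to one uniformly in $\theta$, the ranks are a fixed function of the coins and of $m=O(n\log n)$ Bernoulli trials $y$.

Now $\sum_y\max_\theta\mathbf P_\theta\{y\}=O(\sqrt m)$. Averaged over $\theta$, a rank estimate is therefore within $n^{-2/3}$ of $\theta$ with probability $O(\sqrt m\,n^{-2/3})+o(1)\to0$. □

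## §4. Discernibility via data processing

Many dependence assumptions ignore even the order of the values. For these, condition B can be made explicit.

A **garbling** $K=(K_1,\ldots,K_d)$ consists of Markov kernels on $[0,1]$ that preserve Lebesgue measure. For a copula $\mu$, let $K\mu$ be the copula obtained by passing the coordinates independently through these kernels. Put $|K|=\max_j\mathbf E|W-W_j'|$, where $W$ is uniform and $W_j'$ is the output of $K_j$ on input $W$.

A **shuffle** is a garbling whose components are invertible measure-preserving maps. A class of copulas is **label-free** if it is invariant under shuffles. The garbling $B_{m,j}$ redraws coordinate $j$ uniformly within its dyadic interval of length $2^{-m}$. We write $B_m=B_{m,1}\cdots B_{m,d}$, so $B_m\mu$ is the histogram of $\mu$.

**THEOREM 3.** *Let $\mathcal X$ be $\mathcal C$ or $\mathcal D$. Let $\mathcal F\subset\mathcal X$ be label-free and closed in total variation. The following are equivalent.*

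*A. $\mathcal F$ is discernible from $\mathcal X\setminus\mathcal F$.*

*B. A copula $\mu\in\mathcal X$ belongs to $\mathcal F$ if and only if $B_m\mu\in\mathcal F$ for all $m$.*

*C. $\mathcal F$ is weakly closed in $\mathcal X$.*

*When $\mathcal X=\mathcal D$, they are also equivalent to:*

*D. $K\mu\in\mathcal F$ for every $\mu\in\mathcal F$ and every garbling $K$.*

We use two classical facts. Shuffles, modulo null sets, form a Polish group under convergence in measure (Kechris, 1995, 17.46). For every kernel $K_j$ as above, there are invertible measure-preserving maps $\pi_l$ such that $(W,\pi_lW)$ converges in law to $(W,W_j')$ (Brown, 1966).

Part (i) of the next lemma resembles the description of weak limits of graphons by Doležal et al. (2021). The use of category on the group in part (ii) goes back to Vaught (1974).

**LEMMA 3.**

*(i) Let $\mu\in\mathcal C$. If a closed set contains $\pi\mu$ for all shuffles with $|\pi|<\delta$, then it contains $K\mu$ for all garblings with $|K|<\delta$.*

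*(ii) Let $\mathcal F,\mathcal G\subset\mathcal C$ be label-free and discernible. For every $\mu\in\mathcal F$ there is a $\delta>0$ such that $K\mu\notin\mathcal G$ whenever $|K|<\delta$.*

**PROOF.** (i) We replace the components of the shuffle by $K_1,\ldots,K_d$, one at a time. At step $j$, fix the kernels in the other coordinates, and let $U$ have the copula obtained by applying them. Take $\pi_l$ approximating $K_j$. Then $\mathbf E|W-\pi_lW|<\delta$ for large $l$.

For continuous functions $f$ and $g$,
$$\mathbf E\{f(\pi_lU^{(j)})\,g(U^{(-j)})\}=\mathbf E\{f(\pi_lW)\,\bar g(W)\},$$
where $\bar g$ is the conditional expectation of $g(U^{(-j)})$ given $U^{(j)}$. Approximating $\bar g$ in $L_1$ by continuous functions shows that this tends to $\mathbf E\{f(W_j')\bar g(W)\}$. So the copulas obtained with $\pi_l$ converge weakly to the one obtained with $K_j$, which therefore lies in the closed set.

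(ii) By Theorem 1, $\mathcal F$ is covered by closed sets $A_i$ that miss $\mathcal G$. The map $\pi\mapsto\pi\mu$ is continuous and takes values in $\mathcal F$. Baire's theorem gives $i$, $\pi_0$ and $\delta>0$ such that $\pi_0\pi\mu\in A_i$ whenever $|\pi|<\delta$.

The map $\nu\mapsto\pi_0\nu$ is continuous on $\mathcal C$. Indeed, approximating the components of $\pi_0$ in measure by continuous maps gives an error that is uniform in $\nu$, since the marginals are fixed. Thus $\{\nu\in\mathcal C:\pi_0\nu\in A_i\}$ is closed. It misses $\mathcal G$, because $\mathcal G$ is label-free. Apply (i). □

**PROOF OF THEOREM 3.** Assume A. If $\mu\in\mathcal X\setminus\mathcal F$, then $B_m\mu\notin\mathcal F$ for large $m$, by Lemma 3(ii) and $|B_m|\le2^{-m}$.

Now let $\mu\in\mathcal F$. Fix $m$ and $j$, and put $\mu_t=(1-t)\mu+tB_{m,j}\mu$. Since $\mathcal F$ is closed in total variation, there is a largest $t\in[0,1]$ with $\mu_t\in\mathcal F$. As $B_{m,j}$ is idempotent,
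$$\mu_{t+s(1-t)}=\big((1-s)I+sB_{m,j}\big)\mu_t .$$
The operator on the right is a garbling of size at most $s$. By Lemma 3(ii), the left side is in $\mathcal F$ for small $s>0$. Hence $t=1$, that is, $B_{m,j}\mu\in\mathcal F$. Applying this in each coordinate proves B.

Assume B, and let $\mu_l\in\mathcal F$ converge weakly to $\mu\in\mathcal X$. For each $m$, $B_m\mu_l\to B_m\mu$ in total variation. So $B_m\mu\in\mathcal F$ for all $m$, and $\mu\in\mathcal F$. This is C.

C implies A by Theorem 1, since the closure of $\mathcal F$ and its open complement are $F_\sigma$ sets.

Finally, let $\mathcal X=\mathcal D$. Garblings preserve $\mathcal D$, so C implies D by Lemma 3(i). And D implies B, because $B_m\mu\to\mu$ in total variation when $\mu$ has a density. □

**EXAMPLE 5: MEASURES OF DEPENDENCE.** Let $\Psi$ be a shuffle-invariant functional on $\mathcal D$ that is lower semicontinuous in $L_1$. All the classes $\{\Psi\le c\}$ are discernible within $\mathcal D$ if and only if $\Psi(K\mu)\le\Psi(\mu)$ for all $K$ and $\mu$. Thus a data processing inequality is exactly what allows every upper bound on $\Psi$ to be checked. Mutual information is an example. □

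## §5. Proof of Theorem 2

The proof has three ingredients. Ramsey's theorem lets ranks imitate any statistic on a prescribed open set of scales. Baire's theorem gives an open set of scales on which the convergence is uniform. That set depends on $\mu$, and we use the extra observations to find it.

The first lemma is a dual form of Ramsey's theorem. Explicit distributions with properties of this kind were constructed by Gravin, Sun and Tang (2023).

**LEMMA 4.** *For every integer $M\ge1$ and $\eta>0$ there are an integer $L$ and a random strictly increasing map $\sigma:\{1,\ldots,M\}\to\{1,\ldots,L\}$ with the following property. Whenever $|A|=|A'|$, the laws of the sets $\sigma(A)$ and $\sigma(A')$ are within $\eta$ in total variation.*

**PROOF.** Let $q$ be the number of pairs $(A,A')$ of equal size. Consider
$$\sum_{(A,A')}\mathbf E\{g_{A,A'}(\sigma(A))-g_{A,A'}(\sigma(A'))\},$$
where each $g_{A,A'}$ is a $[0,1]$-valued function on the subsets of $\{1,\ldots,L\}$. This expression is bilinear in the law of $\sigma$ and the family $g$. Its maximum over $g$ is the sum of the total variation distances. By the minimax theorem, it suffices to find, for each $g$, one map $\sigma$ that makes it at most $\eta$.

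Color each subset by its $q$ values under $g$, rounded down to multiples of $\eta/q$. The number of colors is bounded independently of $L$. Apply Ramsey's theorem once for each cardinality up to $M$. If $L$ is large enough, there is an $M$-element set whose subsets of equal size have equal colors. Let $\sigma$ enumerate it. □

**LEMMA 5.** *Let $V\subset\Gamma$ be nonempty and open. There is an integer $k=k(V)$ such that, for every $n$ and $\gamma>0$, some randomized statistic $S$ has the following property.*

*Let $U_1,\ldots,U_n$ be drawn from any $\mu\in\mathcal M$. Let $b_j:(0,1)\to\{1,\ldots,k\}$ be any nondecreasing functions with*
$$|b_j(U_{1j})/k-U_{1j}|\le2/k\quad\text{almost surely}.\tag{2}$$
*The statistic $S$ receives only the ranks and the labels $b_j(U_{ij})$. Its law is within $\gamma$, in total variation, of a convex combination of the laws $Q_n(\mu,\phi)$, $\phi\in V$.*

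**PROOF.** Choose $\psi\in V$ and $\delta>0$ such that $V$ contains every $\phi\in\Gamma$ within uniform distance $\delta$ of $\psi$. Choose $k$ so that $|\psi_j(u)-\psi_j(v)|\le\delta/2$ whenever $|u-v|\le3/k$.

Take $M\ge\max(n,8dn^2/\gamma)$ and $\eta=\gamma/(4dk)$. Let $\sigma_{jb}$, for $j\le d$ and $b\le k$, be independent copies of the map of Lemma 4. Identify the possible values of $\sigma_{jb}$, in increasing order, with $L$ fixed points of the open interval $(\psi_j((b-1)/k),\psi_j(b/k))$.

Suppose that column $j$ has $n_{jb}$ distinct values with label $b$. Replace these, in increasing order, by $\sigma_{jb}(1),\ldots,\sigma_{jb}(n_{jb})$. Call the resulting array $Y$, and put $S=\widetilde T_n(Y)$. This uses only ranks and labels.

For the analysis, define the nondecreasing step functions
$$s_j(u)=\sigma_{j,b_j(u)}(\lceil Mu\rceil).$$
Let $H$ be the event that distinct entries of the same column of $U$ always have distinct values of $\lceil Mu\rceil$. By Lemma 1(i), $\mathbf P\{H^c\}\le2dn^2/M\le\gamma/4$.

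On $H$, the array $s(U)$ has the same ranks as $U$. Its entries with label $b$ in column $j$ form a set $\sigma_{jb}(A_{jb})$, where $A_{jb}$ is determined by $U$ and has $n_{jb}$ elements. By Lemma 4, given any $U$ in $H$, the laws of $Y$ and $s(U)$ differ by at most $dk\eta=\gamma/4$.

It remains to approximate $s$ from within $V$. Fix the values of the $\sigma_{jb}$. At every point satisfying the inequality in (2), $|s_j-\psi_j|\le\delta/2$. The level sets of $s_j$ are finitely many intervals. In those of positive probability, choose compact subintervals, possibly single points, whose endpoints satisfy that inequality and whose total probability is at least $1-1/l$.

Define $\phi_j^l$ at these endpoints so that it is strictly increasing, lies in $(0,1)$, and is within $\min(1/l,\delta/2)$ of $s_j$. Set $\phi_j^l(0)=0$ and $\phi_j^l(1)=1$. Between these points, interpolate linearly in the variable $\psi_j(u)$. Then $|\phi_j^l-\psi_j|\le\delta$ everywhere, so $\phi^l\in V$. Also $\phi^l(U)\to s(U)$ in probability.

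On $H$, the arrays $\phi^l(U)$ and $s(U)$ have the same ranks. By Lemma 2, the total variation distance between the conditional laws of $\widetilde T_n(\phi^l(U))$ and $\widetilde T_n(s(U))$ tends to zero in probability on $H$. Average over $U$ and the finitely many values of the $\sigma_{jb}$. For large $l$, the law of $S$ is within $\gamma$ of the resulting mixture of the laws $Q_n(\mu,\phi^l)$. □

**PROOF OF THEOREM 2.** Form $\widetilde T_n$ as in Section 2, with $\epsilon=1/2$. Let $\Lambda_n(\mu,\phi)$ be the law of $r_n(\widetilde T_n-\Psi(\mu))$ under $\phi\mu$. It is the average over $\Phi$ of the law of $Z_n$ under $(\Phi\circ\phi)\mu$.

By Fatou's lemma and bounded convergence, $\Lambda_n(\mu,\phi)$ is bounded in probability for every $\mu\in\mathcal X$ and $\phi\in\Gamma$. In case (ii) it converges to
$$\Lambda(\mu,\phi)=\mathbf E\,L(\mu,\Phi\circ\phi),$$
which belongs to the closed convex hull in the statement. Let $\beta$ be the bounded Lipschitz metric on probability laws. It is complete, and convex in each argument.

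*Step 1: uniformity on open sets.* Fix a countable base of nonempty open subsets of $\Gamma$. An *index* is a quadruple $\iota=(m,V,N,M)$, with $V$ in the base and $m,N,M$ positive integers. We call $m$ its level.

Let $\mathcal X_\iota$ be the set of $\mu\in\mathcal X$ such that, for all $n,n'\ge N$ and all $\phi,\phi'\in V$,
$$\Lambda_n(\mu,\phi)\{\|z\|>M\}\le\frac1{4m},\tag{3}$$
and, in case (ii),
$$\beta\big(\Lambda_n(\mu,\phi),\Lambda_{n'}(\mu,\phi')\big)\le\frac3{4m}.\tag{4}$$

We claim that for every $\mu\in\mathcal X$, every $m$, and every nonempty open $O\subset\Gamma$, there is an index of level $m$ with $V\subset O$ and $\mu\in\mathcal X_\iota$.

For given $N$ and $M$, consider the $\phi\in O$ that satisfy (3) for all $n\ge N$. In case (ii), require also that $\beta(\Lambda_n(\mu,\phi),\Lambda_N(\mu,\phi))\le1/(4m)$ for all $n\ge N$. These sets are closed in $O$ by Lemma 2, and they cover $O$. By Baire's theorem one of them has an interior. Choose a basic set $V$ in that interior, so small that $\Lambda_N(\mu,\cdot)$ varies by at most $1/(4m)$ in $\beta$ on $V$. This proves the claim.

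*Step 2: each $\mathcal X_\iota$ is closed in $\mathcal X$.* Let $\mu_l\in\mathcal X_\iota$ converge to $\mu\in\mathcal X$. Fix $\phi\in V$ and $\eta>0$.

For $n\ge N$, the law $Q_n(\mu_l,\phi)$ gives mass at least $3/4$ to the closed ball of radius $M/r_n$ around $\Psi(\mu_l)$. By Lemma 2, $Q_n(\mu,\phi)$ gives that ball mass at least $2/3$ for large $l$. If $n$ is large, $Q_n(\mu,\phi)$ also gives mass at least $2/3$ to the ball of radius $\eta$ around $\Psi(\mu)$. The two balls meet, so
$$\limsup_l\|\Psi(\mu_l)-\Psi(\mu)\|\le\eta+M/r_n .$$
Hence $\Psi(\mu_l)\to\Psi(\mu)$. It follows that $\Lambda_n(\mu_l,\phi)\to\Lambda_n(\mu,\phi)$ weakly for all $n$ and $\phi$. Conditions (3) and (4) are preserved under weak limits, so $\mu\in\mathcal X_\iota$.

*Step 3: the estimate.* Enumerate the indices. For $\mu\in\mathcal X$, put $V_0=\Gamma$. Recursively, let $\iota_m=(m,V_m,N_m,M_m)$ be the first index of level $m$ such that $V_m\subset V_{m-1}$ and $\mu\in\mathcal X_{\iota_m}$. By Step 1 this chain is infinite.

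Use the $p=p_n$ extra observations as a pilot sample, with empirical rank law $\hat\mu_p$. Build a chain by the same recursion, with two changes:

- The condition $\mu\in\mathcal X_\iota$ is replaced by $\rho(\hat\mu_p,\mathcal X_\iota)\le\epsilon_p$.
- Only those of the first $p$ indices that have $k(V)\le p^{1/3}$ are eligible.

This chain is finite. If it is empty, put $R_n=0$. Otherwise let $\widehat V$ be its last open set, and let $k=k(\widehat V)$.

Let $\widehat F_j$ be the empirical distribution function of coordinate $j$ of the pilot sample. Give an entry $x$ in column $j$ of the main sample the label $\max(1,\lceil k\widehat F_j^\circ(x)\rceil)$. These labels are determined by the joint ranks. Let $R_n$ be the statistic of Lemma 5 for $\widehat V$, with $\gamma=1/n$.

*Step 4: its behavior.* Since $R_n$ uses only ranks, we may assume that the data are drawn from $\mu\in\mathcal X$ itself. Fix $m$. The event $D_p$ for the pilot sample has probability tending to one.

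By Step 2, $\mu$ is at positive distance from every $\mathcal X_\iota$ that does not contain it. Thus, for large $n$, on $D_p$ the membership test is correct for all indices up to the last of $\iota_1,\ldots,\iota_m$ in the enumeration. These $m$ indices are also eligible. The estimated chain therefore begins with them. Whatever errors it makes later, nesting gives $\widehat V\subset V_m$.

On $D_p$ the labels satisfy (2), because $p^{-1/3}\le1/k$. The main sample is independent of the pilot sample. So, given a pilot sample in $D_p$, Lemma 5 places the law of $Z_n'$ within $1/n$, in total variation, of a convex combination of the $\Lambda_n(\mu,\phi)$, $\phi\in V_m$. By (3),
$$\limsup_n\mathbf P\{\|Z_n'\|>M_m\}\le\frac1{4m}.$$
As $m$ is arbitrary, this proves (i).

In case (ii), pick any $\phi_m\in V_m$. Letting $n'\to\infty$ in (4) and using convexity gives
$$\limsup_n\beta\big(\operatorname{law}(Z_n'),\Lambda(\mu,\phi_m)\big)\le\frac3{4m}.$$
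Hence the laws of $Z_n'$ form a Cauchy sequence. Their limit is also the limit of $\Lambda(\mu,\phi_m)$, and so lies in the required closed convex hull. □

## §6. Non-discernible classes

Each impossibility result below holds for all Borel rules, and for consistency in probability as well as almost sure consistency.

**EXAMPLE 6: BEING ARCHIMEDEAN IS NOT DISCERNIBLE.** The associative bivariate copulas form a compact set, so associativity is discernible. The Archimedean copulas are dense in this set (Klement, Mesiar and Pap, 2001). The non-Archimedean associative copulas are dense too: take the ordinal sum of a given associative copula on $[0,1-\eta]$ and independence on $[1-\eta,1]$, and let $\eta\to0$.

By Baire's theorem, two complementary dense subsets of a compact metric space cannot both be $F_\sigma$. Theorem 1 shows that consistent tests of the Archimedean hypothesis, such as that of Bücher, Dette and Volgushev (2012), must rely on further assumptions. □

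**EXAMPLE 7: GRAPHICAL MODELS.** Let $\mathcal F\subset\mathcal D$ consist of the copula densities that satisfy the global Markov property of an undirected graph. This class is label-free. It is closed in total variation, since conditional independence is (Lauritzen, 2024). We claim that it is discernible within $\mathcal D$ if and only if the graph is a disjoint union of cliques.

For such a graph, $\mathcal F$ expresses independence of blocks of coordinates, which survives garbling. Any other graph has an induced path $x-z-y$. Let $a=\pm1/2$ on the two halves of $[0,1]$, and let $r=\pm1$ alternate on its four quarters. The density
$$(1+r(z)a(x))(1+r(z)a(y)),$$
with the remaining coordinates independent, is in $\mathcal F$. Its image under $B_1$ is $1+a(x)a(y)$, which is not. Theorem 3 gives the claim.

For the path on three vertices, this recovers the non-discernibility of conditional independence. Sutherland (2026) uses the same building block and obtains stronger statements for that hypothesis, including versions for bounded densities. □

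**EXAMPLE 8: LOWER BOUNDS ON MUTUAL INFORMATION ARE NOT DISCERNIBLE.** Let $d=2$ and $0<c<\infty$. Take a copula density with mutual information exactly $c$. Redrawing its first coordinate with probability $s$ is a garbling of size at most $s$. By convexity, the mutual information falls to at most $(1-s)c$. Lemma 3(ii) shows that the class with mutual information at least $c$ is not discernible within $\mathcal D$. The class with mutual information at most $c$ is discernible, by Example 5. □

## §7. References

P. Boeken, E. Skapinakis, K. Genin, and J. M. Mooij, "Topological criteria for hypothesis testing with finite-precision measurements," arXiv:2601.13946, 2026.

J. R. Brown, "Approximation theorems for Markov operators," *Pacific Journal of Mathematics*, vol. 16, pp. 13–23, 1966.

A. Bücher, H. Dette, and S. Volgushev, "A test for Archimedeanity in bivariate copula models," *Journal of Multivariate Analysis*, vol. 110, pp. 121–132, 2012.

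T. M. Cover, "On determining the irrationality of the mean of a random variable," *Annals of Statistics*, vol. 1, pp. 862–871, 1973.

A. Dembo and Y. Peres, "A topological criterion for hypothesis testing," *Annals of Statistics*, vol. 22, pp. 106–117, 1994.

L. Devroye and G. Lugosi, "Almost sure classification of densities," *Journal of Nonparametric Statistics*, vol. 14, pp. 675–698, 2002.

M. Doležal, J. Grebík, J. Hladký, I. Rocha, and V. Rozhoň, "Relating the cut distance and the weak* topology for graphons," *Journal of Combinatorial Theory, Series B*, vol. 147, pp. 252–298, 2021.

M. Ermakov, "On consistent hypothesis testing," *Journal of Mathematical Sciences*, vol. 225, pp. 751–769, 2017.

K. Genin and K. T. Kelly, "The topology of statistical verifiability," in: *Proceedings of TARK*, pp. 236–250, 2017.

N. Gravin, E. Sun, and Z. G. Tang, "Online ordinal problems: optimality of comparison-based algorithms and their cardinal complexity," in: *Proceedings of the IEEE Symposium on Foundations of Computer Science*, 2023.

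M. Hallin and B. J. M. Werker, "Semi-parametric efficiency, distribution-freeness and invariance," *Bernoulli*, vol. 9, pp. 137–165, 2003.

P. D. Hoff, X. Niu, and J. A. Wellner, "Information bounds for Gaussian copulas," *Bernoulli*, vol. 20, pp. 604–622, 2014.

A. S. Kechris, *Classical Descriptive Set Theory*, Springer-Verlag, New York, 1995.

E. P. Klement, R. Mesiar, and E. Pap, "Uniform approximation of associative copulas by strict and non-strict copulas," *Illinois Journal of Mathematics*, vol. 45, pp. 1393–1400, 2001.

S. Lauritzen, "Total variation convergence preserves conditional independence," *Statistics and Probability Letters*, vol. 214, 2024.

L. Le Cam and L. Schwartz, "A necessary and sufficient condition for the existence of consistent estimates," *Annals of Mathematical Statistics*, vol. 31, pp. 140–150, 1960.

E. L. Lehmann and J. P. Romano, *Testing Statistical Hypotheses*, third edition, Springer, New York, 2005.

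S. Moran, M. Snir, and U. Manber, "Applications of Ramsey's theorem to decision tree complexity," *Journal of the ACM*, vol. 32, pp. 938–949, 1985.

J. Segers, R. van den Akker, and B. J. M. Werker, "Semiparametric Gaussian copula models: geometry and efficient rank-based estimation," *Annals of Statistics*, vol. 42, pp. 1911–1940, 2014.

R. D. Shah and J. Peters, "The hardness of conditional independence testing and the generalised covariance measure," *Annals of Statistics*, vol. 48, pp. 1514–1538, 2020.

D. J. Sutherland, "Conditional independence is not (quite) pointwise testable," arXiv:2609.24221, 2026.

V. N. Vapnik and A. Ya. Chervonenkis, "On the uniform convergence of relative frequencies of events to their probabilities," *Theory of Probability and its Applications*, vol. 16, pp. 264–280, 1971.

R. Vaught, "Invariant sets in topology and logic," *Fundamenta Mathematicae*, vol. 82, pp. 269–294, 1974.
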